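# Short Proofs of the Bias-Variance Trade-off and the SISE Limit in Kalman Filter-Based Disturbance Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Shi, Lyu, Tang and Shi (2024) state two principal results on the Kalman filter-based disturbance observer (KF-DOB). Inflating the disturbance noise covariance exchanges bias for variance, and infinite inflation yields simultaneous input and state estimation (SISE). This paper gives a short proof of each. The trade-off follows from two applications of the optimality of the Kalman filter. It holds along every ray of inflation, with bias measured by its accumulated square over the inflated directions, and it is strict in steady state for stable time-invariant filters. The symmetry assumption of the original statement is not needed, and we show that it forces the compared filters to coincide. The SISE limit follows from one Gaussian regression. Under the usual rank condition, this gives an exact formula for the difference between the two estimators. At each fixed time, the difference vanishes as the disturbance covariances, including the initial one, tend to infinity.

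## 1 Introduction

A common way to estimate a disturbance is to model it as a random walk, append it to the state, and run a Kalman filter. The resulting KF-DOB is tuned through the covariance of the random walk. A small covariance gives smooth estimates that lag behind a jump, while a large one gives prompt but noisy estimates.

A second family of estimators uses no disturbance model. Kitanidis (1987) found a minimum-variance state estimator that is unbiased for every input. Gillijns and De Moor (2007) added an input estimate and obtained SISE. B. Li (2013) recovered unknown-input filtering by a Bayesian argument. Bitmead et al. (2019) derived SISE as the limit of a Kalman filter whose input is white with growing variance. Song and Zheng (2024) extended this to direct feedthrough and gave a simpler treatment of the original case, again for white inputs. Ding et al. (2020) also related unbiased minimum-variance estimation to an augmented Kalman filter with infinite variance.

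The closest work is S. Li et al. (2024), cited below as Li et al. Their Theorem 3 states the trade-off. Its proof uses a batch form of the filter, Riccati monotonicity, a comparison of matrix products under a symmetry assumption, and a mismatch analysis following Ge et al. (2016). Their Theorem 5 and its corollary give the SISE limit for the random-walk model. That proof combines the theorem and gain limits of Bitmead et al. with an asymptotic analysis of the covariance blocks.

This paper reaches both results without comparing Riccati solutions or following a diverging covariance through the recursion. The only result imported from filtering theory is that the Kalman filter computes the conditional mean. The contributions are as follows.

- **Theorem 1** proves the trade-off for accumulated squared bias along each ray of inflation, with no symmetry or rank assumption. **Proposition 1** settles the symmetric case in which Li et al. state it.
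- **Theorem 2** writes KF-DOB as SISE plus one regression term, under the rank condition that SISE requires. The fixed-time limit and its rate follow in **Corollary 1**, for the white and random-walk models together.

The underlying ideas are classical. The comparison behind Theorem 1 is the monotonicity argument of penalty methods (Fiacco and McCormick, 1968). Theorem 2 uses the orthogonality of best unbiased estimates to residuals, together with covariance adjustment (Rao, 1967). Writing an augmented filter as a simpler filter plus a correction goes back to Friedland (1969).

Section 2 defines the estimators. Sections 3 and 4 state the two results, Section 5 works out an example, and Section 6 concludes. All proofs are in the Appendix.

*Notations:* $\preceq$ is the positive semidefinite order and $\|\cdot\|$ is the Euclidean or spectral norm. Vectors are stacked by $\operatorname{col}$, and $y_{1:k}=\operatorname{col}(y_1,\dots,y_k)$. We write $a\perp b$ for $\operatorname{cov}(a,b)=0$. The limit $D\to\infty$ means $D\succ0$ and $\|D^{-1}\|\to0$.

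## 2 Preliminaries

For $k\ge1$, the plant is

$$
x_k=F_kx_{k-1}+G_kd_{k-1}+w_k,\qquad y_k=H_kx_k+v_k, \tag{1}
$$

where $d_k\in\mathbb R^p$, $w_k\sim\mathcal N(0,Q_k)$ and $v_k\sim\mathcal N(0,R_k)$, with $Q_k\succeq0$ and $R_k\succ0$. The latest disturbance that affects $y_k$ is $d_{k-1}$, so we set

$$
z_k=\operatorname{col}(d_{k-1},x_k),\qquad z_0\sim\mathcal N(\bar z_0,\Pi_0),\qquad \Pi_0\succeq0 .
$$

The vector $z_0$ and all noise terms are mutually independent.

### 2.1 SISE Algorithm

**Assumption 1.** For every $k\ge1$, the matrix $N_k=H_kG_k$ has rank $p$.

SISE produces $z_k^*=\operatorname{col}(d_{k-1}^*,x_k^*)$. It starts from $z_0^*=\bar z_0$, with $P_0^*$ the state block of $\Pi_0$. Omitting the index $k$ where possible, define

$$
\begin{aligned}
P^-&=FP_{k-1}^*F^T+Q, & \tilde R&=HP^-H^T+R, & L&=P^-H^T\tilde R^{-1},\\
P_k^{d*}&=(N^T\tilde R^{-1}N)^{-1}, & M&=P_k^{d*}N^T\tilde R^{-1}.
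\end{aligned}
$$

The update of Gillijns and De Moor (2007) is

$$
\begin{aligned}
d_{k-1}^*&=M(y_k-HFx_{k-1}^*),\\
r_k&=y_k-HFx_{k-1}^*-Nd_{k-1}^*,\\
x_k^*&=Fx_{k-1}^*+Gd_{k-1}^*+Lr_k,
\end{aligned}\tag{2}
$$

$$
P_k^*=(I-LH)\big[(I-GMH)P^-(I-GMH)^T+GMRM^TG^T\big]+LRM^TG^T. \tag{3}
$$

### 2.2 Kalman Filter-Based Disturbance Observer

Add to (1) the disturbance model

$$
d_k=Ad_{k-1}+\delta_k,\qquad \delta_k\sim\mathcal N(0,D_k),\qquad k\ge0, \tag{4}
$$

where the $\delta_k$ are independent of each other and of $z_0,w,v$. Let $\hat z_k=E(z_k\mid y_{1:k})$, and let $\Pi_k$ be its error covariance. For $A=0$, this is the estimator of Bitmead et al., which Li et al. call the native KF-DOB (NKF-DOB).

KF-DOB takes $A=I$. It is the Kalman filter for $\xi_k=\operatorname{col}(d_k,x_k)$, with transition matrix, output matrix and process covariance

$$
\Phi_k=\begin{bmatrix}I&0\\G_k&F_k\end{bmatrix},\qquad
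\bar H_k=\begin{bmatrix}0&H_k\end{bmatrix},\qquad
\operatorname{diag}(D_k,Q_k).
$$

Denote its estimate by $\hat\xi_k$, its gain by $K_k$, and its prior and posterior covariances by $\Sigma_k$ and $P_k$. We use the following standard fact (Anderson and Moore, 1979).

> In the model for which the filter is designed, $\hat\xi_k=E(\xi_k\mid y_{1:k})$, with error covariance $P_k$. Consequently, every affine estimator based on $y_{1:k}$ has mean-square error matrix $\succeq P_k$.

Put $\Gamma=[\,I_p\;\;0\,]^T$. Since $\xi_k=z_k+\Gamma\delta_k$ and $\delta_k$ is independent of $(z_k,y_{1:k})$,

$$
\hat\xi_k=\hat z_k,\qquad P_k=\Pi_k+\Gamma D_k\Gamma^T. \tag{5}
$$

### 2.3 Problem Description

The results of Li et al. considered here are the following.

- **Trade-off (their Theorem 3).** In the time-invariant case, let the filter add $\Delta\succeq0$ to the true disturbance noise covariance. Assume that

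  $$
  \Sigma_k\bar H^TR^{-1}\bar H\ \text{ is symmetric for both the nominal and the inflated filter.} \tag{6}
  $$

  Then $\Delta=0$ gives the ideal, smallest steady-state covariance and the slowest removal of the bias caused by a jump. Letting $\Delta\to\infty$ gives the fastest removal, at a cost in covariance.
- **Identity (their Theorem 5 and its corollary).** Under Assumption 1, KF-DOB, NKF-DOB and SISE agree as the $D_k\to\infty$.

Condition (6) is equivalent to the symmetry of their matrices $\mathrm X_k$ and $\mathrm Y_k$.

## 3 Bias-Variance Trade-off in KF-DOB

In this section $A=I$, and Assumption 1 is not used.

### 3.1 Bias and Variance Indices

Let the true increments $\delta_k$ have covariances $\bar D_k$, as in the true and ideal error covariances of Li et al. A jump is a deterministic vector added to one increment. Fix matrices $\Delta_k\succeq0$. For $t\ge0$, let *model $t$* be (1) and (4) with

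$$
D_k=\bar D_k+t\Delta_k,
$$

and let *filter $t$* be its KF-DOB. Choosing $\Delta_0=0$ gives all filters the same initialization.

With $\Psi_k=(I-K_k\bar H_k)\Phi_k$, the error $\tilde\xi_k=\xi_k-\hat\xi_k$ of filter $t$ satisfies

$$
\tilde\xi_k=\Psi_k\tilde\xi_{k-1}+\Gamma\delta_k+(I-K_k\bar H_k)\operatorname{col}(0,w_k)-K_kv_k, \tag{7}
$$

starting from $\tilde\xi_0=z_0-\bar z_0+\Gamma\delta_0$. A jump $\alpha$ at time $j$ therefore leaves the error covariance unchanged. At time $k\ge j$ it causes the bias $B_{k,j}\alpha$, where $B_{j,j}=\Gamma$ and $B_{k,j}=\Psi_kB_{k-1,j}$. Define

$$
V_k(t)=\text{true covariance of }\tilde\xi_k,\qquad
W_k(t)=\sum_{j=0}^kB_{k,j}\Delta_jB_{k,j}^T. \tag{8}
$$

Steady-state statements use the following assumption.

**Assumption 2.** The system matrices, the noise covariances and $\Delta_k=\Delta$ are constant for $k\ge1$. For each filter considered, $P_k$ converges and $\Psi=\lim_k\Psi_k$ has spectral radius less than one.

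Under this assumption $V_k$ and $W_k$ converge (Appendix 7.1). For any decomposition $\Delta=\sum_l\alpha_l\alpha_l^T$,

$$
\operatorname{tr}W_\infty(t)=\sum_l\sum_{i\ge0}\|\Psi^i\Gamma\alpha_l\|^2. \tag{9}
$$

Each summand is the convergence measure of Li et al., namely the squared bias $i$ steps after a jump. If $\Delta=\alpha\alpha^T$, which covers every scalar disturbance, then (9) is the total squared bias after the single jump $\alpha$. For higher rank, it is the sum of these totals over the $\alpha_l$.

### 3.2 Trade-off Property

**Theorem 1.** *For all $k\ge0$ and $0\le s<t$,*

$$
0\preceq s\,[W_k(s)-W_k(t)]\preceq V_k(t)-V_k(s)\preceq t\,[W_k(s)-W_k(t)]. \tag{10}
$$

*Thus $V_k$ is nondecreasing and $W_k$ is nonincreasing in $t$. The choice $t=0$ gives the smallest covariance, which is the ideal one, and the largest accumulated bias. As $t\to\infty$, the accumulated bias decreases to its infimum over $t$.*

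*Under Assumption 2, the same holds for $k=\infty$. If also $\Delta\ne0$, then $\operatorname{tr}V_\infty$ is strictly increasing and $\operatorname{tr}W_\infty$ is strictly decreasing.*

See Appendix 7.1 for the proof. Every inflation lies on such a ray, so the theorem compares each inflated filter with the nominal one.

The statement of Li et al. compares biases step by step, under (6). The next result settles that case.

**Proposition 1.** *Let the model be time-invariant, with $\Delta_0=0$ and $\Delta_k=\Delta$ for $k\ge1$. Suppose that (6) holds for filters $0$ and $t>0$ at every $k\ge1$. Then the two filters are the same estimator, and neither ever updates its disturbance estimate.*

See Appendix 7.2 for the proof.

**Remark 1.** Under (6), all comparisons in the original statement therefore hold with equality, and the bias never decays. An actual trade-off requires dropping (6). Once it is dropped, the step-by-step comparison is false, as Section 5 shows. This is why Theorem 1 uses accumulated bias.

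## 4 Identity of KF-DOB and SISE

Assumption 1 is in force throughout this section.

### 4.1 Errors and Residuals of SISE

Let $e_k=z_k-z_k^*=\operatorname{col}(e_k^d,e_k^x)$ and $\Pi_k^*=\operatorname{cov}(e_k)$.

**Lemma 1.** *For every $k\ge1$:*

1. *$e_k$ and $r_k$ are linear functions of $(e_0,w_{1:k},v_{1:k})$, with coefficients that do not depend on the disturbance or its model;*
2. *$e_k\perp r_{1:k}$;*
3. *the diagonal blocks of $\Pi_k^*$ are $P_k^{d*}$ and $P_k^*$.*

Parts 1 and 3 go back to Gillijns and De Moor (2007). Appendix 7.3 proves all three.

### 4.2 Identity Property

By part 1, SISE observes each $\delta_j$ up to an error whose law does not involve the $D_j$. By part 2, its residuals alone say nothing about its current error. The Kalman filter can therefore improve on SISE only by regressing that error on the observed increments, adjusted for the residuals.

**Theorem 2.** *Let Assumption 1 hold, and fix $A$ and $k\ge1$. There are matrices $C$ and $T\succeq0$ and an affine function $\tilde u$ of $y_{1:k}$, none depending on the $D_j$, with the following property. For every $\mathcal D=\operatorname{diag}(D_0,\dots,D_{k-1})\succ0$ and every measurement record,*

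$$
\hat z_k=z_k^*+C(\mathcal D+T)^{-1}\tilde u,\qquad
\Pi_k=\Pi_k^*-C(\mathcal D+T)^{-1}C^T. \tag{11}
$$

See Appendix 7.4 for the proof. Since $T\succeq0$,

$$
\|(\mathcal D+T)^{-1}\|\le\varepsilon:=\max_{j<k}\|D_j^{-1}\|.
$$

Taking $A=I$ and $A=0$ in (11), and using (5), gives the identity property.

**Corollary 1.** *Let Assumption 1 hold, fix $k$ and a measurement record, and let $D_0,\dots,D_{k-1}\to\infty$ in any manner. The state and disturbance estimates of KF-DOB and NKF-DOB converge to those of SISE. For both filters $\Pi_k\to\Pi_k^*$, which for KF-DOB reads $P_k-\Gamma D_k\Gamma^T\to\Pi_k^*$. All the differences are $O(\varepsilon)$.*

**Remark 2.** Li et al. initialize with $P_0=\operatorname{diag}(D_0,P_0^*)$, which is the case $\Pi_0=\operatorname{diag}(0,P_0^*)$. If $D_0$ is held fixed instead, apply Theorem 2 from time 1 with the prior $(\hat z_1,\Pi_1)$. The limit is then SISE started from that prior.

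Theorem 2 also identifies the far end of the trade-off. Put $V_k^*=\Pi_k^*+\Gamma\bar D_k\Gamma^T$, the true error covariance of $z_k^*$ as an estimate of $\xi_k$.

**Corollary 2.** *Let Assumption 1 hold, with $A=I$ and every $\Delta_j\succ0$. For $k\ge1$ and $t>0$,*

$$
V_k(t)+t\sum_{j<k}B_{k,j}\Delta_jB_{k,j}^T\preceq V_k^*. \tag{12}
$$

*As $t\to\infty$ with $k$ fixed, $V_k(t)$ increases to $V_k^*$ and $B_{k,j}\to0$ for all $j<k$. In the limit, every jump is thus removed by the first measurement that it affects. If Assumption 2 also holds and $V_k^*$ is bounded in $k$, then $W_\infty(t)=\Gamma\Delta\Gamma^T+O(1/t)$.*

See Appendix 7.5 for the proof. Boundedness of $V_k^*$ is a separate requirement because SISE can be unstable (Abooshahab et al., 2020).

## 5 Example

Take

$$
F=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad G=\begin{bmatrix}1\\0\end{bmatrix},\quad H=\begin{bmatrix}1&1\end{bmatrix},\quad Q=0,\quad R=\bar D=\Delta=1,
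$$

so that $y_k=d_{k-1}+d_{k-2}+v_k$ for $k\ge2$. Write $D=1+t=\sigma^2$ with $\sigma\ge1$. The posterior variance $\pi$ of $d_{k-1}$ evolves by

$$
\pi\mapsto\pi+D-\frac{(2\pi+D)^2}{4\pi+D+1}=\frac{(D+1)\pi+D}{4\pi+D+1},
$$

and converges to $\sigma/2$. The steady-state gain is therefore

$$
K=\operatorname{col}\Big(\frac{\sigma}{1+\sigma},\ \frac{\sigma}{1+\sigma},\ \frac{\sigma}{(1+\sigma)^2}\Big).
$$

The eigenvalues of $\Psi$ are $0$, $0$ and $\theta=(1-\sigma)/(1+\sigma)$, so Assumptions 1 and 2 both hold.

After a unit jump, the disturbance bias is $1$ at step $0$ and $\theta^{i-1}/(1+\sigma)$ at step $i\ge1$. Summing the squares and using $P_\infty=V_\infty+tW_\infty$ gives the disturbance entries

$$
W_\infty^{dd}=1+\frac1{4\sigma},\qquad V_\infty^{dd}=1+\frac14\Big(\sigma+\frac1\sigma\Big).
$$

The first decreases and the second increases with $\sigma$, in agreement with Theorem 1.

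However, the nominal filter has $\theta=0$, so its entire bias vanishes after three steps. Every inflated filter has nonzero bias at all steps. Without (6), the nominal filter can thus be the fastest, both at a given step and in exponential rate.

## 6 Conclusion

Along a ray of inflation, the trade-off between variance and accumulated squared bias holds because each Kalman filter is optimal in its own model. Under the rank condition, KF-DOB differs from SISE by one regression term, which vanishes at each fixed time as the disturbance covariances grow. Both finite-time arguments allow time-varying systems and singular $Q_k$ and $\Pi_0$.

## 7 Appendix

### 7.1 Proof of Theorem 1

Run filter $t$ on data from model $s$. Its error has mean zero and, by (7), contains $\delta_j$ with coefficient $B_{k,j}$. Its error covariance is therefore $V_k(t)+sW_k(t)$. Filter $s$ is optimal in model $s$, and filter $t$ is optimal in model $t$, so

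$$
\begin{aligned}
V_k(s)+sW_k(s)&\preceq V_k(t)+sW_k(t),\\
V_k(t)+tW_k(t)&\preceq V_k(s)+tW_k(s).
\end{aligned}
$$

These are the last two inequalities of (10). Adding them gives $(t-s)[W_k(s)-W_k(t)]\succeq0$, and hence the first. Filter $0$ is the Kalman filter of the true model, so $V_k(0)$ is the ideal covariance.

*Steady state.* By (7) and (8), both $V_k$ and $W_k$ obey recursions $X_k=\Psi_kX_{k-1}\Psi_k^T+U_k$. Under Assumption 2, $U_k$ has a limit $U$, and the recursion is eventually a uniform contraction in a suitable norm. Hence $X_k\to\sum_{i\ge0}\Psi^iU(\Psi^i)^T$. This gives (9), and (10) passes to the limit.

*Strictness.* Suppose that $V_\infty$ or $W_\infty$ has the same trace at $s$ and $t$. By monotonicity, that matrix is itself the same at $s$ and $t$. In either case (10) gives

$$
V_\infty(t)+sW_\infty(t)=V_\infty(s)+sW_\infty(s)=:P.
$$

So in model $s$, the limiting gain $K'$ of filter $t$ attains the optimal stationary covariance $P$. Let $K$, $\Sigma$ and $S=\bar H\Sigma\bar H^T+R$ be the limiting quantities of filter $s$. Completing the square,

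$$
P=(I-K'\bar H)\Sigma(I-K'\bar H)^T+K'RK'^T=P+(K'-K)S(K'-K)^T,
$$

so $K'=K$.

The stationary gain of a filter determines its $D$. Indeed, $S=(I-\bar HK)^{-1}R$, and the disturbance block of $P=\Phi P\Phi^T+\operatorname{diag}(D,Q)-KSK^T$ reads $D=\Gamma^TKSK^T\Gamma$. Hence $s\Delta=t\Delta$, that is, $\Delta=0$. ∎

### 7.2 Proof of Proposition 1

Since $\bar H\Gamma=0$, symmetry gives $\Gamma^T\Sigma_k\bar H^TR^{-1}\bar H=0$. Multiplying on the right by $\Sigma_k\Gamma$ and using $R\succ0$ gives $\Gamma^T\Sigma_k\bar H^T=0$. Thus $\Gamma^TK_k=0$, and neither filter updates its disturbance estimate. In both models $E(d_k\mid y_{1:k})$ is then constant, so $\operatorname{cov}(y_k,d_k)=0$.

Realize model $t$ by adding independent increments of covariance $t\Delta$ to model $0$. Subtracting the two values of $\operatorname{cov}(y_k,d_k)$ gives

$$
t\sum_{i=0}^{k-1}\bar H\Phi^i\Gamma\Delta=0\qquad\text{for all }k\ge1.
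$$

Hence $\bar H\Phi^i\Gamma\Delta=0$ for every $i$, and the added increments never reach the output. They change $\xi_k$ only by a zero-mean term independent of $y_{1:k}$, which leaves $E(\xi_k\mid y_{1:k})$ unchanged. ∎

### 7.3 Proof of Lemma 1

We use induction on $k$, starting from $\operatorname{cov}(e_0^x)=P_0^*$. Put

$$
a=Fe_{k-1}^x+w_k,\qquad \eta=Ha+v_k.
$$

These have covariances $P^-$ and $\tilde R$, and $y_k-HFx_{k-1}^*=Nd_{k-1}+\eta$. Since $MN=I$, (2) gives

$$
e_k^d=-M\eta,\qquad r_k=(I-NM)\eta,\qquad e_k^x=(a-L\eta)-(G-LN)M\eta .
$$

The disturbance has cancelled, which proves part 1.

We have $a-L\eta\perp\eta$ because $L\tilde R=P^-H^T$. We also have $r_k\perp M\eta$ because

$$
(I-NM)\tilde RM^T=(I-NM)NP_k^{d*}=0 .
$$

Hence $e_k\perp r_k$. Moreover, $e_k$ is linear in $(a,v_k)$, which is uncorrelated with $r_{1:k-1}$ by induction. This proves part 2.

Finally, $\operatorname{cov}(e_k^d)=M\tilde RM^T=P_k^{d*}$. Put $b=(I-GMH)a-GMv_k$, so that

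$$
e_k^x=b-Lr_k=(I-LH)b-Lv_k .
$$

By part 2,

$$
\operatorname{cov}(e_k^x)=\operatorname{cov}(e_k^x,b)=(I-LH)\operatorname{cov}(b)+LRM^TG^T,
$$

which is (3). ∎

### 7.4 Proof of Theorem 2

For $0\le j<k$, form the increments observed by SISE:

$$
u_j=d_j^*-Ad_{j-1}^*=\delta_j+\nu_j,\qquad \nu_j=Ae_j^d-e_{j+1}^d .
$$

Stack them as $u=\delta+\nu$, and write $r=r_{1:k}$. By Lemma 1, $(e_k,\nu,r)$ is a zero-mean Gaussian vector independent of $\delta$, and its law does not involve the $D_j$. Choose $\Lambda$ from this law so that $E(\nu\mid r)=\Lambda r$, and set

$$
\tilde u=u-\Lambda r,\qquad T=\operatorname{cov}(\nu-\Lambda r),\qquad C=\operatorname{cov}(e_k,\nu-\Lambda r).
$$

None of these definitions involves the $D_j$. Also, $\operatorname{cov}(\tilde u)=\mathcal D+T$ and $\operatorname{cov}(e_k,\tilde u)=C$.

The pair $(\tilde u,r)$ is an affine function of $y_{1:k}$. Conversely, it determines $u$, then the $d_j^*$, and then the $x_j^*$ and $y_j$ through (2). Conditioning on $y_{1:k}$ is therefore the same as conditioning on $(\tilde u,r)$.

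Now $r\perp\tilde u$ by construction, and $r\perp e_k$ by Lemma 1. As all variables are jointly Gaussian, $r$ is independent of $(e_k,\tilde u)$. Since $z_k=z_k^*+e_k$ and $z_k^*$ is a function of the data,

$$
\begin{aligned}
\hat z_k-z_k^*&=E(e_k\mid\tilde u)=C(\mathcal D+T)^{-1}\tilde u,\\
\Pi_k&=\operatorname{cov}(e_k\mid\tilde u)=\Pi_k^*-C(\mathcal D+T)^{-1}C^T .
\end{aligned}
$$

The first line is an almost sure equality between affine functions of $y_{1:k}$. Because every $R_j\succ0$, the vector $y_{1:k}$ has a positive density, so the equality holds for every record. ∎

### 7.5 Proof of Corollary 2

By (5) and (11),

$$
V_k(t)+tW_k(t)=P_k\preceq V_k^*+t\,\Gamma\Delta_k\Gamma^T .
$$

Cancelling the term $j=k$ of $tW_k(t)$ gives (12). Dividing (12) by $t$ gives $B_{k,j}\to0$ for $j<k$. Under the additional hypotheses, letting $k\to\infty$ in (12) gives the estimate for $W_\infty(t)$.

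By (11), the coefficients of the affine map $y_{1:k}\mapsto\hat\xi_k$ converge to those of SISE as $t\to\infty$. The true law of the data is fixed, so $V_k(t)\to V_k^*$. The convergence is monotone by Theorem 1. ∎
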